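# A SHARP COEFFICIENT THRESHOLD FOR CUTS FROM CONDITIONAL BOUNDS IN GENERALIZED SET COVERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pato & Paixão (1989) extended cutting planes from conditional bounds to the generalized set covering problem, GSCP, keeping all coefficients equal to 0 or 1. We ask which coefficients are needed if repeated cuts are to prove optimality. An inequality wx ≥ d with integer data is admitted as a cut whenever imposing wx ≤ d − 1 raises the linear programming bound to the cutoff value. This rule includes both of their families. We prove that coefficients in {0,…,C} solve every GSCP with variable upper bounds at most h if and only if C ≥ h. More generally, any h + 1 consecutive integers suffice, and no fixed set of at most h integers does. Thus 0/1 cuts of this kind can fail already for h = 2, although our counterexamples are very large. Whatever the upper bounds, coefficients in {0,…,C} prove a lower bound of C/(C+1) times the optimum. It also follows that ⌈h/2⌉ is the least bound on the absolute values of the coefficients with which Chvátal–Gomory cuts refute all integer-free polytopes in [0,h]ⁿ, for all n.

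**Key Words:** cutting planes, conditional bounds, coefficient size, finite convergence, generalized set covering problem

## 1. Introduction

Write x(W) for $\sum_{j\in W}x_j$. Given subsets $N_i$ (i ∈ M) of a finite set N, the problem under study is

$$
\begin{array}{llll}
\text{(GSCP)} & \min & cx & \\
& \text{s. to} & x(N_i)\ge b_i & (i\in M) \qquad (1)\\
& & 0\le x_j\le h_j \text{ and integer} & (j\in N) \qquad (2)
\end{array}
$$

with positive costs $c_j$ and positive integers $b_i$, $h_j$. Its feasible solutions are called *covers*. We assume that one exists, and we denote the optimal value by $z^*$.

For the set covering problem, where $b_i=h_j=1$, Balas (1980) obtained a finite algorithm from cuts that look like the rows (1). It was tested by Balas & Ho (1980), and Hall & Hochbaum (1985) carried the cuts over to general $b_i$. Pato & Paixão (1989) allowed general $h_j$ as well. They found that their weak inequality need not remove the current cover, while the hypothesis of their strong inequality is rarely met. They proposed looking for a less restrictive hypothesis.

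We ask whether the obstacle lies in the hypothesis or in the 0/1 form of the cuts. To separate the two, we adopt a more liberal rule for generating cuts and restrict only their coefficients.

Fix a cutoff z. Let P be the continuous relaxation, including the cuts added so far, and put

$$K=\{x\in P : cx<z\}.$$

For an integer vector w and an integer d, we call wx ≥ d a *conditional cut* if

$$\text{no point of } K \text{ satisfies } wx\le d-1. \qquad (3)$$

Such a cut keeps every cover of cost below z. A set Σ of integers *certifies* z if some finite sequence of conditional cuts, with all $w_j\in\Sigma$, makes K empty. This proves that $z^*\ge z$. We say that Σ *solves* the instance if it certifies $z^*$.

Both inequalities of Pato & Paixão are conditional cuts with Σ = {0,1}. Their construction provides sets $Q_k\subseteq N_{i(k)}$ and integers $\delta_k$. It also provides a dual solution showing that every point of P with $x(Q_k)\ge\delta_k$ for all k costs at least z. Let $W=\bigcup_k(N_{i(k)}\setminus Q_k)$.

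- The weak inequality is x(W) ≥ d, with $d=\min_k(b_{i(k)}-\delta_k)+1$. If x ∈ P and x(W) ≤ d − 1, then $x(Q_k)\ge b_{i(k)}-(d-1)\ge\delta_k$ for all k. Hence (3) holds.
- The strong inequality is $x(\overline W)\ge1$, where $\overline W$ consists of the j ∈ W that are below their upper bound in the current cover $\tilde x$. Here each row i(k) is tight at $\tilde x$, and $\tilde x(Q_k)\ge\delta_k$. If x ∈ P and $x(\overline W)\le0$, then $x\le\tilde x$ on W. So $x(Q_k)\ge\tilde x(Q_k)\ge\delta_k$, and (3) holds again.

Our main result is that {0,…,C} solves every GSCP with all $h_j\le h$ exactly when C ≥ h. The threshold does not depend on the number of rows or columns.

Conditional cuts are Chvátal–Gomory cuts taken in the presence of an objective cutoff. With unrestricted coefficients, such cuts converge on polytopes [Chvátal (1973)]. In the unit cube, coefficients 0, ±1 are enough to refute an infeasible system, by the simulation of resolution in Cook, Coullard & Turán (1987). For bounded general integers, the finite algorithms of Neto (2012) and Conforti et al. (2018) use lexicographic inequalities, whose coefficients can be exponential in the dimension. Dadush & Tiwari (2020) bound the coefficients of branching proofs while nearly preserving their length, and their bound is also exponential in the dimension. Work on Chvátal rank, such as Del Pia (2026), counts rounds and leaves the coefficients free. We know of no earlier determination of the coefficients needed for convergence with general upper bounds.

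Section 2 gives a procedure that always returns a cut or a cover, and derives the positive results from it. Section 3 constructs the instances on which fewer coefficient values fail. A two-variable example follows in section 4, and section 5 discusses the limits of the results.

## 2. Sufficient Coefficients

Let K be a nonempty subset of the box $\prod_j[0,h_j]$. Fix integers σ and C ≥ 1, put $k_j=\min\{C,h_j\}$, and consider the coefficient vectors

$$\mathcal W=\{w\in\mathbb Z^N:\ \sigma\le w_j\le\sigma+k_j\ \ (j\in N)\}.$$

The case σ = 0 is the one of most interest. The *neighbours* of w are the vectors $w\pm e_j$ that lie in $\mathcal W$.

Let d(w) be the least integer d such that some x ∈ K has wx ≤ d. Then wx ≥ d(w) is the strongest conditional cut with left-hand side w. We call w *settled* if all of K satisfies this cut. In that case the minimum of wx over K is attained and equals the integer d(w).

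For $K=\{x\in P:cx<z\}$, two linear programs determine d(w) and whether w is settled. First compute $f=\min\{wx:x\in P,\ cx\le z\}$, which is the infimum of wx over K. If f is fractional, then d(w) = ⌈f⌉ and w is not settled. Otherwise, minimize cx over P subject to wx ≤ f. If the value is below z, then d(w) = f and w is settled. If not, then d(w) = f + 1 and w is not settled.

The procedure below is a local search on the function

$$\Phi(w)=d(w)+\tfrac12\sum_{j\in N}(\sigma+k_j-w_j)^2. \qquad (4)$$

Reading a coordinate of an optimal point from the optimal values for w and $w\pm e_j$ is the device behind the integrality theorem of Edmonds & Giles (1977). That small weights can single out an optimum is familiar from the isolation lemma [Mulmuley, Vazirani & Vazirani (1987)]. Here the quadratic term in (4) locates a suitable w inside $\mathcal W$.

```
procedure CUT-OR-COVER ( input: K, σ, C ; output: a cut or a point of K )
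    * initialization *
    w ← (σ,...,σ)
    * iterations *
    label 1:
    for w' equal to w or to a neighbour of w do
        if w' is not settled then return the cut w'x ≥ d(w') endif
    enddo
    if some neighbour w' has Φ(w') < Φ(w) then ( w ← w' ; goto label 1 ) endif
    return a point x ∈ K with wx = d(w)
end CUT-OR-COVER
```

**Lemma 1.** The procedure changes w at most $\sum_jk_j^2$ times. It returns either a conditional cut that removes a point of K, or a point x ∈ K such that every fractional coordinate satisfies $C<x_j<h_j$.

**Proof.** Let $w^0=(\sigma,\dots,\sigma)$. Since x ≥ 0 on K, we have $\Phi(w)\ge d(w)\ge d(w^0)$ on $\mathcal W$. The search starts at the value $d(w^0)+\frac12\sum_jk_j^2$, and each move lowers Φ by at least 1/2. This bounds the number of moves. A returned cut removes a point of K because its vector is not settled.

Suppose that a point x is returned, and put $t_j=\sigma+k_j-w_j\in\{0,\dots,k_j\}$. The vector w and all its neighbours are settled, and no neighbour has a smaller value of Φ.

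If $t_j\ge1$, then $w+e_j$ is a neighbour, and

$$x_j\ \ge\ d(w+e_j)-d(w)\ \ge\ t_j-\tfrac12 .$$

The middle term is an integer, so $x_j\ge t_j$. This also holds when $t_j=0$.

If $t_j<k_j$, then $w-e_j$ is a neighbour, and

$$x_j\ \le\ d(w)-d(w-e_j)\ \le\ t_j+\tfrac12 .$$

In the same way, $x_j\le t_j$.

Thus either $x_j=t_j$, or $k_j\le x_j\le h_j$. A fractional coordinate therefore has $k_j<x_j<h_j$, which forces $k_j=C$. ◊

**Theorem 1.** Let Σ consist of C + 1 consecutive integers, with C ≥ 1. For every GSCP, the set Σ certifies $\frac{C}{C+1}z^*$. If $h_j\le C$ for all j, it certifies $z^*$.

**Proof.** Write Σ = {σ,…,σ+C} and take as cutoff z the value to be certified. Call the procedure repeatedly while K is nonempty, adding each cut that it returns.

Suppose that a point x is returned. If all $h_j\le C$, Lemma 1 shows that x is a cover, and its cost is below $z^*$. In general, rounding x up gives a cover. Only coordinates larger than C change, so this cover costs at most (1 + 1/C)cx. For $z=\frac{C}{C+1}z^*$, that is again below $z^*$. Both outcomes are impossible.

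Hence every call returns a cut, and this cut is new because it removes a point of the current K. There are finitely many candidates, since $\mathcal W$ is finite and $|d(w)|\le\sum_j|w_j|h_j$. So K eventually becomes empty. ◊

The optimum need not be known in advance. Let $z_u$ be the cost of the best cover found so far. Use $z=z_u$ if all $h_j\le C$, and $z=\frac{C}{C+1}z_u$ otherwise. Each call then gives a new cut or a better cover. The process ends with an optimal cover in the first case, and with one within a factor 1 + 1/C of the optimum in the second.

The proof also applies when the rows (1) have arbitrary nonnegative coefficients.

## 3. Insufficient Coefficients

We now show that the number of coefficient values in Theorem 1 cannot be reduced.

**Theorem 2.** Let h ≥ 1 and let Σ be a nonempty set of at most h integers. There are a GSCP, with integer costs and all $h_j=h$, and a number $z'<z^*$ such that Σ certifies no z > z′.

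As in the rank lower bounds of Chvátal, Cook & Hartmann (1989), we exhibit fractional points that the cuts cannot remove. Here they must survive any number of rounds.

The columns will come in blocks of identical copies. In each block, a vector $w\in\Sigma^N$ must be constant on one of h disjoint windows. Averaging optimal covers over that window leaves room for a small move. We shall find such a move that lowers the cost and preserves all tight inequalities with coefficients in Σ.

Fix an integer C ≥ 1 with Σ ⊆ [−C,C], and put

$$U=8C^2,\qquad m=4(U+1).$$

Let L ≥ 1 be an integer to be chosen later. Take disjoint sets $I_0,\dots,I_{L+1}$ of size m. The rows are the elements of $M=I_1\cup\dots\cup I_L$.

A *type* is a triple a = (i,D,E) with

$$0\le i\le L,\qquad D\subseteq I_i,\qquad E\subseteq I_{i+1},\qquad |D|=2|E|>0 .$$

It covers the rows in (D ∪ E) ∩ M. We denote their number by |a|, which is at least 1. Let A be the incidence matrix of rows and types. The number τ of types is at most $(L+1)4^m$.

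Put $\zeta_a=|E|$ if a = (0,D,E), and $\zeta_a=0$ for all other types. An integer vector q is called *short* if Aq = 0 and $\|q\|_1\le4$.

**Lemma 2.**

(a) If y is an integer vector with Ay = 0, then $2^L$ divides ζy.

(b) There is a rational vector $\xi^0$ with $A\xi^0=0$ and $\zeta\xi^0<0$.

(c) If an integer vector u with $\|u\|_\infty\le U$ is orthogonal to all short vectors, then u lies in the row space of A.

**Proof.** (a) Let $Y_i$ be the sum of $|E|\,y_a$ over the types a = (i,D,E). Adding the equations of the rows in $I_i$ gives $Y_{i-1}+2Y_i=0$ for 1 ≤ i ≤ L. Hence $\zeta y=Y_0=(-2)^LY_L$.

(b) Split $I_{i+1}$ into halves E and E′, and put $\beta^i=e_{(i,I_i,E)}+e_{(i,I_i,E')}$. This vector covers each row in $I_i$ twice and each row in $I_{i+1}$ once. Therefore $\xi^0=-\sum_{i=0}^L(-1/2)^i\beta^i$ has $A\xi^0=0$ and $\zeta\xi^0=-m$.

(c) For each 1 ≤ i ≤ L, choose a two-element set $D_i\subseteq I_{i-1}$. For $s\in I_i$, write $a(s)=(i-1,D_i,\{s\})$ and put $\mu(s)=u_{a(s)}$. Put μ = 0 on $I_0\cup I_{L+1}$.

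Suppose that the type a′ arises from a by replacing an element s with an element s′ of the same set $I_i$. Then

$$u_a-u_{a'}=\mu(s)-\mu(s'). \qquad (5)$$

Indeed, $e_a-e_{a'}-e_{a(s)}+e_{a(s')}$ is short if 1 ≤ i ≤ L, and $e_a-e_{a'}$ is short otherwise.

Subtracting an integer from μ on a set $I_i$ preserves (5). By subtracting a median for 1 ≤ i ≤ L, we may assume that every $I_i$ has at least m/2 elements with μ ≥ 0 and at least m/2 with μ ≤ 0.

For fixed i, the types (i,D,E) with |E| = 1 are connected by replacements. By (5), the integer $u_{(i,D,E)}-\mu(D)-\mu(E)$ has the same value $\theta_i$ on all of them. A type a with |E| > 1 is the disjoint union of two types a′ and a″, and $e_a-e_{a'-}$-type relations of the form $e_a-e_{a'}-e_{a''}$ are short. By induction on |E|,

$$u_{(i,D,E)}=\mu(D)+\mu(E)+\theta_i|E|$$

for all types.

If $\theta_i\ge1$, choose |D| = m/2 and |E| = m/4 with μ ≥ 0 on D ∪ E. This gives an entry of u that is at least m/4 > U, a contradiction. The case $\theta_i\le-1$ is symmetric. Hence all $\theta_i=0$, and u = μA. ◊

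**The instance.** Put

$$\rho=2\tau h,\qquad R=2^{16}C^4\tau^2h^2,\qquad n=4R(h+1).$$

Since $m\tau hn=O(L^3)$ for fixed C and h, we can choose L so that

$$m\tau hn<2^L. \qquad (6)$$

For each type a, take a block $B_a$ of n columns that cover the rows of a. Each has upper bound h and cost $2^L|a|+\zeta_a$. Write $y(x)_a=x(B_a)$. Let $y^0$ have all entries equal to nh/2, and put $b=Ay^0$. The covering constraints are Ay(x) ≥ b, and the cost is

$$cx=z_0+2^L\sum_{s\in M}\big(Ay(x)-b\big)_s+\zeta\big(y(x)-y^0\big), \qquad (7)$$

where $z_0$ is a constant.

By (6), the last term is smaller than $2^L$ in absolute value throughout the box. A cover that exceeds some demand therefore costs more than $z_0$. A cover with Ay(x) = b costs exactly $z_0$, by Lemma 2(a). Such covers exist, so $z^*=z_0$. Lemma 2(a) and (6) also show that

$$\zeta q=0\quad\text{for every short } q. \qquad (8)$$

**A family of optimal covers.** Number the positions in each block from 1 to n. For 1 ≤ l ≤ h, *window* l consists of the positions p with

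$$4Rl-2R<p\le4Rl+2R .$$

The h windows are disjoint. For a real array $v=(v_{a,l})$ with $\|v\|_\infty\le2R$, let X(v) be the point whose entry at position p of $B_a$ is

$$\sum_{l=1}^h\min\{1,\max\{0,\ p-4Rl+v_{a,l}\}\}.$$

This point lies in the box, is nondecreasing along each block, and is integral when v is. We shall use the following property.

(∗) Changing $v_{a,l}$ by t changes only entries in window l of $B_a$. They all move in the same direction, and their sum changes by t.

Since $y(X(0))=y^0$, it follows that $y(X(v))=y^0+\pi v$, where $(\pi v)_a=\sum_lv_{a,l}$.

Let Γ be the lattice generated by the integer arrays v with $\|v\|_1\le4$ and Aπv = 0. Its linear span has a basis made of at most τh of these generators. Rounding coefficients in this basis shows that every point of the span is within Euclidean distance ρ of Γ.

Call v *admissible* if v ∈ Γ and $\|v\|_2\le R$. Let V be the set of points obtained from X(v), for admissible v, by permuting entries within blocks. Then V is a nonempty finite set of optimal covers, each with Ay(x) = b. Define the integers

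$$g(w)=\min_{x\in V}wx\qquad(w\in\Sigma^N).$$

**Lemma 3.** For every $w\in\Sigma^N$ there is a rational point $x^w$ of the continuous relaxation such that

$$cx^w<z^*,\qquad wx^w=g(w),\qquad w'x^w\ge g(w')\quad(w'\in\Sigma^N).$$

**Proof.** *Step 1: the windows.* The set V is invariant under permutations within blocks. We may therefore number the positions so that w is nonincreasing along each block. By the rearrangement inequality, $g(w)=wX(v^*)$ for some admissible $v^*$.

Along $B_a$, the vector w decreases strictly at most h − 1 times. So it is constant on some window l(a), which we call the *chosen* window of $B_a$. Since $\|v^*\|_\infty\le R$, the point $X(v^*)$ takes both values l(a) − 1 and l(a) on this window. Every permutation of its entries within the window gives another minimizer of w over V.

Let $\bar x$ be the average of all minimizers of w over V. It has cost $z^*$ and satisfies $Ay(\bar x)=b$. Moreover, $0<\bar x_j<h$ on the chosen windows.

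For every $w'\in\Sigma^N$ we have $w'\bar x\ge g(w')$. Call w′ *tight* if equality holds. In particular, w is tight. If w′ is tight, every minimizer of w over V also minimizes w′. The permutations just described then force w′ to be constant on each chosen window. Denote its value on the chosen window of $B_a$ by $\omega'_a$. Let Ω be the set of the vectors ω′ that arise from tight vectors w′.

*Step 2: the vectors in Ω almost vanish on a common subspace.* For q in the real span of the short vectors, let $\hat q$ be the array with $\hat q_{a,l(a)}=q_a$ and zeros elsewhere. It lies in the span of Γ. We claim that

$$\langle v^*,\hat q\rangle=0\quad\Longrightarrow\quad|\omega'q|\le\eta\,\|q\|_2\quad(\omega'\in\Omega), \qquad (9)$$

where

$$G=C\sqrt{\tau h},\qquad \eta=2G\sqrt{\rho/R}=\frac{\sqrt2}{128\,C}.$$

Let w′ be a tight vector that gives ω′, and put F(v) = w′X(v). The array $v^*$ minimizes F among admissible arrays. By (∗), the function F is G-Lipschitz for the Euclidean norm.

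We may assume that $\|q\|_2=1$. Take $t=\pm2\sqrt{R\rho}$ and $\tilde v=v^*+t\hat q$. Orthogonality gives

$$\|\tilde v\|_2^2\le R^2+4R\rho\le(R+2\rho)^2 .$$

In particular $\|\tilde v\|_\infty\le2R$, and (∗) gives $F(\tilde v)=F(v^*)+t\,\omega'q$.

Move $\tilde v$ towards the origin by at most 3ρ, so that its norm becomes at most R − ρ. Then move it by at most ρ to a point v of Γ. This v is admissible and lies within 4ρ of $\tilde v$. Hence

$$0\le F(v)-F(v^*)\le t\,\omega'q+4G\rho .$$

The two signs of t yield (9).

*Step 3: exact proportionality.* For all ω′, ω″ ∈ Ω and all short $q_1,q_2$,

$$(\omega'q_1)(\omega''q_2)-(\omega'q_2)(\omega''q_1)=0. \qquad (10)$$

Suppose not. The left-hand side is then a determinant of absolute value at least 1, with entries of absolute value at most 4C.

Choose reals $\alpha_1,\alpha_2$ with $\max\{|\alpha_1|,|\alpha_2|\}=1$ such that $q=\alpha_1q_1+\alpha_2q_2$ has $\langle v^*,\hat q\rangle=0$. As $\|q\|_2\le8$, (9) gives $|\omega'q|\le8\eta$ and $|\omega''q|\le8\eta$. Cramer's rule now bounds both $|\alpha_1|$ and $|\alpha_2|$ by $2\cdot4C\cdot8\eta=\sqrt2/2<1$. This is a contradiction.

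*Step 4: a direction of decreasing cost.* We find a rational vector ξ with

$$A\xi=0,\qquad\zeta\xi<0,\qquad\omega'\xi=0\quad(\omega'\in\Omega). \qquad (11)$$

If every ω′ ∈ Ω is orthogonal to all short vectors, then Lemma 2(c) shows that $\xi=\xi^0$ works.

Otherwise, choose $\omega^*\in\Omega$ and a short $q^*$ with $\omega^*q^*\ne0$, and put

$$\xi=\xi^0-\frac{\omega^*\xi^0}{\omega^*q^*}\,q^* .$$

Then Aξ = 0 and $\omega^*\xi=0$. By (8), $\zeta\xi=\zeta\xi^0<0$. For ω′ ∈ Ω, consider the integer vector

$$u=(\omega^*q^*)\,\omega'-(\omega'q^*)\,\omega^* .$$

Its entries are at most $8C^2=U$ in absolute value. By (10), it is orthogonal to all short vectors. Lemma 2(c) gives uξ = 0, and therefore ω′ξ = 0. This proves (11).

*Step 5: the point.* Select a column j(a) in each chosen window, and put

$$x^w=\bar x+\varepsilon\sum_a\xi_a\,e_{j(a)}$$

for a small rational ε > 0. This point remains in the box by Step 1. By (11) and (7), it satisfies $Ay(x^w)=b$ and $cx^w=z^*+\varepsilon\,\zeta\xi<z^*$.

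If w′ is tight, then $w'x^w=g(w')+\varepsilon\,\omega'\xi=g(w')$. The other vectors $w'\in\Sigma^N$ are finite in number and have $w'\bar x>g(w')$. For small ε they also have $w'x^w>g(w')$. ◊

**Proof of Theorem 2.** Let $K^*$ be the convex hull of the points $x^w$ ($w\in\Sigma^N$), and let $z'=\max_wcx^w<z^*$. For any z > z′, the initial set K contains $K^*$.

Suppose that the current K contains $K^*$, and let wx ≥ d be a conditional cut with $w\in\Sigma^N$. Applying (3) to $x^w$ gives g(w) > d − 1. Since g(w) is an integer, d ≤ g(w). By Lemma 3, every point of $K^*$ satisfies the cut. Thus $K^*$ is never removed, and K never becomes empty. ◊

**Corollary 1.** Let C, h ≥ 1. The set {0,…,C} solves every GSCP with all $h_j\le h$ if and only if C ≥ h. In particular, there is a GSCP with all $h_j=2$ on which no sequence of weak and strong inequalities of Pato & Paixão raises the continuous bound to the optimum.

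**Proof.** The first assertion combines Theorems 1 and 2. For the second, take the instance of Theorem 2 for Σ = {0,1} and h = 2. Any cover used to generate a cut costs at least $z^*$. A conditional cut for such a cutoff is also one for the cutoff $z^*$, so $K^*$ survives. ◊

**Corollary 2.** Let h ≥ 1. Every polytope in $[0,h]^\nu$ without integer points, in any dimension ν, can be made empty by Chvátal–Gomory cuts with integer coefficients of absolute value at most ⌈h/2⌉. This is false for ⌈h/2⌉ − 1.

**Proof.** For a nonempty polytope K, condition (3) says that $d\le\lceil\min_Kwx\rceil$, which is the Chvátal–Gomory rule. Apply Lemma 1 with C = h and σ = −⌈h/2⌉. A returned point would be integral, so every call returns a cut. The process ends as in Theorem 1.

There are at most h integers of absolute value at most ⌈h/2⌉ − 1. Take them as Σ in Theorem 2. The polytope $K^*$ has no integer point, since such a point would be a cover of cost below $z^*$. No cut with coefficients in Σ changes $K^*$. ◊

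## 4. Example

The mechanism of failure can be seen with two variables if the rows are allowed coefficients other than 0 and 1. For an integer k ≥ 2, consider

$$
\begin{array}{ll}
\min & x_1+x_2\\
\text{s. to} & (k+2)x_1+kx_2\ge k+1\\
& kx_1+(k+2)x_2\ge k+1\\
& 0\le x_1,x_2\le2\ \text{ and integers.}
\end{array}
$$

The optimum is 2. The continuous relaxation contains the points

$$(0,\,1+1/k),\qquad(1/2,\,1/2),\qquad(1+1/k,\,0).$$

On the triangle that they span, the minima of $x_1$, $x_2$ and $x_1+x_2$ are 0, 0 and 1. These are integers, so the triangle survives all conditional cuts with 0/1 coefficients whenever z > 1 + 1/k. Letting k grow shows that the fraction 1/2 in Theorem 1 is best possible for Σ = {0,1} among covering programs with general nonnegative rows.

Now allow the coefficient 2 and take z = 2. The minimum of $2x_1+x_2$ over the relaxation is 1 + 1/k, so $2x_1+x_2\ge2$ is a conditional cut. By symmetry, so is $x_1+2x_2\ge2$. Together they imply $x_1+x_2\ge4/3$. The cut $x_1+x_2\ge2$ then makes K empty.

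## 5. Remarks

Theorem 2 shows that relaxing the hypothesis of the strong inequality cannot give a convergent method for all GSCPs, as long as the cuts keep 0/1 coefficients and satisfy (3). Theorem 1 shows that nonnegative coefficients with $w_j\le h_j$ restore convergence. For unit upper bounds, these are again cuts of the covering type.

The failure does not come from the strict inequality in the cutoff. Take t disjoint copies of the instance in Theorem 2. The product of the polytopes $K^*$ survives, because its minima are sums of the integers g(w). The unclosed gap is then at least $t(z^*-z')$, with the same integer costs. For large t, using the cutoff "optimum minus one" does not help.

The results have several limits. Each call of CUT-OR-COVER solves a number of linear programs polynomial in |N| and C, but we give no polynomial bound on the number of calls. Theorem 2 concerns rule (3), and does not cover branching or general disjunctive cuts. Its instances are enormous, so they do not explain the behaviour of any particular test problem.

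Finally, for 1 ≤ C < h, consider the worst-case ratio between the optimum of a GSCP and the best bound certified by {0,…,C}. We have proved that it is greater than 1 and at most 1 + 1/C. We have not determined its exact value, even for C = 1 and h = 2.
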